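# A short proof of posterior consistency for push-forward Gaussian priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Afkham, Knudsen, Rasmussen and Tarvainen proved a posterior contraction rate for nonlinear inverse problems in which the prior is a Hölder continuous image of a rescaled Gaussian field. We give an elementary proof of their theorem, with the same assumptions and the same rate. It uses no statistical tests, no Gaussian isoperimetric or correlation inequality, and no quoted entropy or small ball asymptotics. The prior is confined to one ellipsoid, which is cut into cells by rounding wavelet coefficients. The heaviest cell gives the small ball estimate, and Hölder's inequality bounds the posterior mass of the distant cells. The resulting bound holds in expectation at every noise level.

## 1. Introduction

In a Bayesian inverse problem, structural information about the unknown enters through the prior [1]. When the unknown is a medium with inclusions, a natural prior is obtained by drawing a smooth Gaussian field $\theta$ and mapping it to a piecewise constant image $\gamma=\Phi(\theta)$. The images lie in
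$$L^2_\Lambda(D)=\{\gamma\in L^2(D):\Lambda^{-1}\le\gamma\le\Lambda\text{ a.e.}\},$$
where $D\subset\mathbb R^d$ is a bounded domain. The main theorem of Afkham, Knudsen, Rasmussen and Tarvainen [2, Theorem 3.1] shows that the posterior then contracts around the true image at an explicit rate. It assumes conditional Hölder continuity of $\Phi$ and of the forward map, and a conditional stability estimate.

The proof in [2] follows Monard, Nickl and Paternain [3] and Nickl [4, Theorem 2.2.2], who build on van der Vaart and van Zanten [5]. This remains the standard route; see for example [6]. One constructs exponentially consistent tests, applies a general contraction theorem [7], and verifies its three hypotheses by different means. The excess mass condition uses Fernique's theorem and Borell's isoperimetric inequality. The entropy condition uses the covering numbers of Sobolev balls [8]. The small ball condition uses the Li–Linde theorem [9], the Gaussian correlation inequality and the Cameron–Martin theorem.

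Of these results we keep only the Cameron–Martin theorem. Besides it, we use the wavelet description of Sobolev spaces and basic properties of Gaussian covariances. The proof rests on three observations.

- The usual sieve, a sum of two balls intersected with a third, can be replaced by a single ellipsoid. Its prior mass follows from a $\chi^2$ computation, and its covering number from a count of integer sequences.
- The small ball condition follows from these two estimates by the pigeonhole principle. This reverses the usual order, in which the small ball estimate is needed to bound the mass of the sieve.
- One application of Hölder's inequality replaces the tests and the general contraction theorem.

Several of the devices have precedents. Summing fractional powers of the posterior masses of cells is an idea of Walker [10], developed for rates in [11]; see also [12]. The count is a wavelet version of the multiscale discretization of Birman and Solomjak [8]. Passing from a covering to a small ball bound appears in Kuelbs and Li [13] and in quantization theory [14, 15]. The use of two independent Gaussian copies goes back to Fernique [16], and serves in [17] to prove weak correlation inequalities. Other proofs without tests treat spike-and-slab and discrete priors [18], or exponential families including linear inverse problems [19]. Mourtada [20] obtains general small ball bounds using local widths in place of isoperimetry. Our contribution is the choice of the ellipsoid and the arrangement that derives the whole theorem from it.

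Section 2 describes the model and proves the posterior inequality. Section 3 proves the theorem and the convergence of the posterior mean. Section 4 applies them to star-shaped inclusions, and Section 5 concludes. The textbook facts that we use are stated in Appendix A.

Throughout, $C$ and $c$ are positive constants that may change from line to line. They do not depend on the noise index $n$, the ground truth or the radius $M$ introduced below. We write $C(M)$ when dependence on $M$ is allowed.

## 2. The Bayesian setting

Let $\mathcal Y$ be a real separable Hilbert space with norm $\|\cdot\|$ and orthonormal basis $(e_k)$, and let $\mathcal G:L^2_\Lambda(D)\to\mathcal Y$ be continuous. The observation is
$$Y=\mathcal G(\gamma)+\varepsilon_n\xi,\qquad \varepsilon_n=\sigma/\sqrt n, \tag{1}$$
where $\sigma>0$ and $\xi=\sum_k\xi_ke_k$ with independent standard normal $\xi_k$. For $y\in\mathcal Y$ put $W(y)=\sum_k\langle y,e_k\rangle\xi_k$, with the value $0$ where the series diverges. Then $W$ is jointly measurable, and $W(y)$ is centred normal with variance $\|y\|^2$.

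Let $\Theta$ be a separable Hilbert space with a Borel probability measure $\Pi_\theta$, and let $\Phi:\Theta\to L^2_\Lambda(D)$ be continuous. The prior is the push-forward $\Pi=\Phi\Pi_\theta$. The data are generated by $\gamma_0=\Phi(\theta_0)$, with law $P_n^{\gamma_0}$ and expectation $E_0$. Set
$$g(\theta)=\frac{\mathcal G(\Phi(\theta))-\mathcal G(\gamma_0)}{\varepsilon_n},\qquad p(\theta)=\exp\Big(W(g(\theta))-\tfrac12\|g(\theta)\|^2\Big).$$
Under $P_n^{\gamma_0}$, $p(\theta)$ is the likelihood ratio of $\theta$ to $\theta_0$. Bayes' formula therefore reads
$$\Pi_\theta(A|Y)=\frac1Z\int_Ap\,d\Pi_\theta,\qquad Z=\int_\Theta p\,d\Pi_\theta,\qquad \Pi(\cdot|Y)=\Phi\Pi_\theta(\cdot|Y).$$
Since $p>0$ and $E_0Z=1$, we have $0<Z<\infty$ almost surely.

As in [2], random variables $X_n$ converge to $x$ *in probability with rate* $t_n$ if $P_n^{\gamma_0}(|X_n-x|\le C't_n)\to1$ for some constant $C'$.

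### 2.1. A bound on posterior mass

**Lemma 2.1.** *Suppose that $\Pi_\theta(\|g\|^2\le t)\ge e^{-t}$ for some $t>0$. Then for every Borel set $A\subset\Theta$ and every $y\in\mathcal Y$,*
$$\big(E_0\Pi_\theta(A|Y)\big)^3\le e^{2t}\int_A\exp\Big(\tfrac14\|g-y\|^2-\tfrac14\|g\|^2\Big)\,d\Pi_\theta. \tag{2}$$

*Proof.* Let $B=\{\|g\|^2\le t\}$. By Cauchy–Schwarz, $\Pi_\theta(B)^2\le Z\int_Bp^{-1}d\Pi_\theta$. Since $E_0p^{-1}=e^{\|g\|^2}$, it follows that
$$E_0Z^{-1}\le e^t/\Pi_\theta(B)\le e^{2t}.$$
Put $U=e^{W(y)/2}$. A number in $[0,1]$ is at most its cube root, so
$$\Pi_\theta(A|Y)\le\Big(Z^{-1}\cdot U\cdot\int_A\frac pU\,d\Pi_\theta\Big)^{1/3}.$$
Hölder's inequality with three equal exponents and Tonelli's theorem give
$$\big(E_0\Pi_\theta(A|Y)\big)^3\le e^{2t}\int_AE_0[U]\,E_0[p/U]\,d\Pi_\theta.$$
Here $E_0U=e^{\|y\|^2/8}$ and $E_0[p/U]=e^{\|y\|^2/8-\langle g,y\rangle/2}$. Their product is the integrand in (2). ∎

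## 3. Posterior consistency for push-forward priors

Let $\mathcal X$ be the $d'$-dimensional torus or a bounded Lipschitz domain in $\mathbb R^{d'}$. Fix $\beta>d'/2$ and put
$$\Theta=H^\beta(\mathcal X),\qquad\mathcal S_\beta(M)=\{\theta\in\Theta:\|\theta\|_{H^\beta}<M\}.$$
The following are Conditions 1–3 of [2], with fixed exponents $\zeta,\eta>0$. As in the proof given there, the first two are used on balls of arbitrary radius.

**Condition 1** (Parametrization). For each $M>0$ and all $\theta_1,\theta_2\in\mathcal S_\beta(M)$,
$$\|\Phi(\theta_1)-\Phi(\theta_2)\|_{L^2(D)}\le C_\Phi(M)\|\theta_1-\theta_2\|_\infty^\zeta.$$

**Condition 2** (Forward map). For each $M>0$ and all $\gamma_1,\gamma_2\in\Phi(\mathcal S_\beta(M))$,
$$\|\mathcal G(\gamma_1)-\mathcal G(\gamma_2)\|\le C_{\mathcal G}(M)\|\gamma_1-\gamma_2\|_{L^2(D)}^\eta,\qquad\|\gamma_1-\gamma_2\|_{L^2(D)}\le f\big(\|\mathcal G(\gamma_1)-\mathcal G(\gamma_2)\|\big).$$
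Here $f$ is increasing and continuous at $0$, with $f(0)=0$.

**Condition 3** (Prior). The field $\theta'$ has a centred Gaussian law $\Pi_\theta'$ on $H^\beta(\mathcal X)$, whose reproducing kernel Hilbert space $\mathcal H$ embeds continuously in $H^\delta(\mathcal X)$ for some $\delta>\beta$. The measure $\Pi_\theta$ is the law of $n^{a-1/2}\theta'$, where
$$a=\frac{\eta\zeta\delta}{2\eta\zeta\delta+d'}.$$

The function $f$ may also depend on $M$. In that case the results below hold with the $f$ belonging to any sufficiently large fixed $M$.

**Theorem 3.1.** *Assume Conditions 1–3 and let $r_n=n^{-a}$. For all $b,R>0$ there is $C_0>0$ such that*
$$E_0\,\Pi\big(\|\gamma-\gamma_0\|_{L^2(D)}>f(C_0r_n)\,\big|\,Y\big)\le2e^{-bnr_n^2} \tag{3}$$
*for all $n\ge1$ and all $\gamma_0=\Phi(\theta_0)$ with $\theta_0\in\mathcal H$, $\|\theta_0\|_{\mathcal H}\le R$.*

*In particular, for every $\gamma_0\in\Phi(\mathcal H)$, every $b>0$ and $C_0$ large enough,*
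$$\Pi\big(\|\gamma-\gamma_0\|_{L^2(D)}\le f(C_0r_n)\,\big|\,Y\big)\to1\quad\text{in }P_n^{\gamma_0}\text{-probability with rate }e^{-bnr_n^2}.$$

The second assertion is [2, Theorem 3.1].

We first fix the scales and define the ellipsoid. Put $N=nr_n^2\ge1$, so that $\Pi_\theta$ is the law of $\theta'/\sqrt N$. Let $J\ge0$ be the integer with $2^{Jd'}\le N<2^{(J+1)d'}$, and put $\rho=2^{-J\delta}$. The choice of $a$ means that $r_n=N^{-\eta\zeta\delta/d'}$, so $\rho^{\eta\zeta}\le Cr_n$. Conditions 1 and 2 then give
$$\theta_1,\theta_2\in\mathcal S_\beta(M),\quad\|\theta_1-\theta_2\|_\infty\le\rho\quad\Longrightarrow\quad\|g(\theta_1)-g(\theta_2)\|^2\le C(M)N. \tag{4}$$

Let $u_{jk}$ be the wavelet coefficients of $u\in\Theta$, as in Appendix A. There are at most $C2^{jd'}$ of them at level $j\ge0$. Define
$$\|u\|_n^2=\sum_{j,k}w_j^2u_{jk}^2,\qquad w_j=\min\{2^{j\delta},\,2^{j\beta+J(\delta-\beta)}\},\qquad\Theta_n(M)=\{u\in\Theta:\|u\|_n<M\}.$$
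This is the $H^\delta$ norm up to level $J$, continued by a multiple of the $H^\beta$ norm. Since $2^{j\beta}\le w_j\le2^{j\delta}$, (A.1) and Condition 3 give
$$\Theta_n(M)\subset\mathcal S_\beta(M),\qquad\|h\|_n^2\le L\|h\|_{\mathcal H}^2\quad(h\in\mathcal H), \tag{5}$$
with $L>0$ independent of $n$. The three lemmas used in the next proof are established in Sections 3.1–3.3.

*Proof of Theorem 3.1.* By Lemma 3.4, we may apply (2) with $t=C_1N$, where $C_1=C_1(R)$.

First take $y=0$. By Lemma 3.2, for all sufficiently large $M$,
$$E_0\Pi_\theta(\Theta\setminus\Theta_n(M)|Y)\le e^{(2C_1+C-cM^2)N/3}\le e^{-bN}.$$
Fix such an $M$, so large that $\mathcal S_\beta(M)$ also contains the closed $\mathcal H$-ball of radius $R$.

Lemma 3.3 splits $\Theta_n(M)$ into at most $e^{(M^2+C)N}$ cells of $\|\cdot\|_\infty$-diameter at most $\rho$. For each cell $A$ choose $\theta_A\in A$, and apply (2) with $y=g(\theta_A)$ to
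$$A'=\{\theta\in A:\|g(\theta)\|^2>C_0^2N/\sigma^2\}.$$
By (4),
$$E_0\Pi_\theta(A'|Y)\le\exp\Big(\big(8C_1+C(M)-C_0^2/\sigma^2\big)N/12\Big).$$
For $C_0$ large enough, the sum of these bounds over all cells is at most $e^{-bN}$.

Every remaining $\theta$ lies in $\mathcal S_\beta(M)$ and satisfies $\|\mathcal G(\Phi(\theta))-\mathcal G(\gamma_0)\|\le C_0r_n$. By Condition 2, it satisfies $\|\Phi(\theta)-\gamma_0\|_{L^2(D)}\le f(C_0r_n)$. This proves (3).

For the second assertion, use (3) with $b+1$ in place of $b$. By Markov's inequality, the posterior mass in (3) exceeds $e^{-bN}$ with probability at most $2e^{-N}$, which tends to $0$. ∎

The convergence of the posterior mean [2, Corollary 1] follows directly from (3).

**Corollary 1.** *Assume Conditions 1–3 and let $\gamma_0\in\Phi(\mathcal H)$. For $C_0$ large enough, $\|E[\gamma|Y]-\gamma_0\|_{L^2(D)}\to0$ in $P_n^{\gamma_0}$-probability with rate $f(C_0r_n)$.*

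*Proof.* If $\Phi$ is constant, then $E[\gamma|Y]=\gamma_0$. Otherwise take $b=1$ in the preceding proof, and take $M$ so large that $\Phi$ is not constant on $\mathcal S_\beta(M)$. Let $T_n$ be the posterior mass in (3). Then
$$\|E[\gamma|Y]-\gamma_0\|_{L^2(D)}\le f(C_0r_n)+\Lambda|D|^{1/2}T_n.$$
On the convex set $\mathcal S_\beta(M)$, the continuous function $\|\Phi(\theta)-\gamma_0\|_{L^2(D)}$ takes every sufficiently small value $s\ge0$. Condition 2 gives $s\le f(C_{\mathcal G}(M)s^\eta)$ for these $s$. Hence $f(C_0r_n)\ge(C_0r_n/C_{\mathcal G}(M))^{1/\eta}$ for large $n$. By (3), $E_0T_n/f(C_0r_n)\to0$, and Markov's inequality finishes the proof. ∎

### 3.1. Excess mass

**Lemma 3.2.** *Under Condition 3, for all $M>0$ and $n\ge1$,*
$$\Pi_\theta(\Theta\setminus\Theta_n(M))\le e^{(C-cM^2)N}.$$

*Proof.* For fixed $n$, $\|\cdot\|_n$ is an equivalent Hilbert norm on $\Theta$. Let $\lambda_i$ be the eigenvalues of the covariance of $\theta'$ in this norm. By (G2) and (5), $\lambda_i\le L$. We claim that
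$$\sum_i\lambda_i=E\|\theta'\|_n^2\le CN. \tag{6}$$

If $2(\delta-\beta)\le d'$, then $w_j^2\le N2^{2j\beta}$, and (6) follows from (A.1) and $E\|\theta'\|_{H^\beta}^2<\infty$.

If $2(\delta-\beta)>d'$, we use the bound $E(\theta'_{jk})^2\le C2^{-2j\delta}$, which follows from (G2), (A.1) and $\mathcal H\subset H^\delta$. It gives
$$E\|\theta'\|_n^2\le C\sum_{j\le J}2^{jd'}+C\sum_{j>J}2^{jd'}2^{-2(j-J)(\delta-\beta)}\le C2^{Jd'}\le CN.$$

Now (G1), (6) and the inequality $(1-x)^{-1/2}\le e^x$ on $[0,\frac12]$ yield
$$E\exp\Big(\frac{\|\theta'\|_n^2}{4L}\Big)=\prod_i\Big(1-\frac{\lambda_i}{2L}\Big)^{-1/2}\le e^{CN}.$$
The lemma follows by applying Markov's inequality to the event $\|\theta'\|_n^2\ge M^2N$. ∎

### 3.2. Metric entropy

**Lemma 3.3.** *For all $M>0$ and $n\ge1$, the set $\Theta_n(M)$ has a partition into at most $e^{(M^2+C)N}$ Borel cells of $\|\cdot\|_\infty$-diameter at most $\rho$.*

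*Proof.* Let $q_{jk}(u)\in\mathbb Z$ be $u_{jk}/s_j$ rounded towards zero, where the step size is
$$s_j=c_0\,\rho\,2^{-jd'/2}(1+|j-J|)^{-2}.$$
The cells are the nonempty level sets of the Borel map $q=(q_{jk})$ on $\Theta_n(M)$. If $u$ and $v$ lie in the same cell, then $|u_{jk}-v_{jk}|\le2s_j$. By (A.2), $\|u-v\|_\infty\le\rho$ once the constant $c_0>0$ is fixed small enough.

It remains to count the values of $q$. We have $2^{Jd'}w_j^2s_j^2=\tau_{j-J}$, where
$$\tau_i=c_0^2(1+|i|)^{-4}\min\{2^{i(2\delta-d')},\,2^{i(2\beta-d')}\},\qquad i\in\mathbb Z.$$
This sequence does not depend on $n$. It grows exponentially as $i\to+\infty$, because $\beta>d'/2$. Since $|q_{jk}|\le q_{jk}^2\le u_{jk}^2/s_j^2$, every $u\in\Theta_n(M)$ satisfies
$$\sum_{j,k}\tau_{j-J}|q_{jk}(u)|\le2^{Jd'}\|u\|_n^2\le M^2N.$$
In particular $q(u)$ has finite support. Summing over all finitely supported integer sequences, we bound the number of cells by
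$$\sum_q\exp\Big(M^2N-\sum_{j,k}\tau_{j-J}|q_{jk}|\Big)=e^{M^2N}\prod_{j,k}\Big(1+\frac2{e^{\tau_{j-J}}-1}\Big).$$
Level $j$ contributes at most $C2^{jd'}\le CN2^{(j-J)d'}$ factors. So the logarithm of the product is at most
$$CN\sum_{i\in\mathbb Z}2^{id'}\log\Big(1+\frac2{e^{\tau_i}-1}\Big).$$
This series converges, since the logarithm is $O(|i|)$ as $i\to-\infty$ and $O(e^{-\tau_i})$ as $i\to+\infty$. ∎

### 3.3. Small balls

**Lemma 3.4.** *Under Conditions 1–3, for each $R>0$ there is $C_1>0$ such that*
$$\Pi_\theta(\|g\|^2\le C_1N)\ge e^{-C_1N}$$
*for all $n\ge1$ and all $\theta_0\in\mathcal H$ with $\|\theta_0\|_{\mathcal H}\le R$.*

*Proof.* By Lemma 3.2, we can fix $M_0$ such that $\Pi_\theta(\Theta_n(M_0))\ge\frac12$ for all $n$. By Lemma 3.3, some cell $A$ of $\Theta_n(M_0)$ has $\Pi_\theta(A)\ge e^{-CN}$.

Let $\theta_1,\theta_2$ be independent with law $\Pi_\theta$. Then $(\theta_1-\theta_2)/\sqrt2$ also has law $\Pi_\theta$. When $\theta_1,\theta_2\in A$, it belongs to the symmetric set
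$$K=\{u\in\Theta:\|u\|_\infty\le\rho,\ \|u\|_{H^\beta}\le2M_0\}.$$
Hence $\Pi_\theta(K)\ge\Pi_\theta(A)^2$. Applying (G3) to $\sqrt N\theta_0$ and $\sqrt NK$, we obtain
$$\Pi_\theta(\theta_0+K)\ge e^{-NR^2/2}\,\Pi_\theta(K)\ge e^{-(R^2/2+2C)N}.$$
The set $\theta_0+K$ contains $\theta_0$ and lies in a ball $\mathcal S_\beta(M_1)$ whose radius is determined by $R$ and $M_0$. Since $g(\theta_0)=0$, (4) gives $\|g\|^2\le C(M_1)N$ on $\theta_0+K$. Take $C_1=\max\{C(M_1),\,R^2/2+2C\}$. ∎

## 4. Star-shaped inclusions

Let $D\subset\mathbb R^2$ and $\mathbb T=\mathbb R/2\pi\mathbb Z$. For $u\in H^\beta(\mathbb T)$ with $\beta>1/2$, put
$$A(u)=\{r(\cos\vartheta,\sin\vartheta):\vartheta\in\mathbb T,\ 0\le r\le e^{u(\vartheta)}\}.$$
Fix centres $x_1,\dots,x_m\in D$ and positive numbers $\kappa_0,\dots,\kappa_m$. For $\Lambda$ large enough,
$$\Phi(\theta_1,\dots,\theta_m)=\kappa_0+\sum_{i=1}^m\kappa_i\mathbf 1_{x_i+A(\theta_i)}$$
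defines a map $H^\beta(\mathbb T)^m\to L^2_\Lambda(D)$. The next result recovers [2, Theorems 4.2 and 4.4], which are stated for $\beta>3/2$.

**Theorem 4.1.** *Let $\beta>1/2$, and assume Condition 2 for this $\Phi$. Give the $\theta_i$ independent priors as in Condition 3, with $a=\eta\delta/(2\eta\delta+2)$. If $\gamma_0\in\Phi(\mathcal H^m)$, then for some $C_0>0$,*
$$\|E[\gamma|Y]-\gamma_0\|_{L^2(D)}\to0\quad\text{in }P_n^{\gamma_0}\text{-probability with rate }f(C_0n^{-a}).$$

*Proof.* For $u,v$ in the ball of radius $M$ in $H^\beta(\mathbb T)$, polar coordinates and the Sobolev embedding give
$$\|\mathbf 1_{A(u)}-\mathbf 1_{A(v)}\|_{L^2(\mathbb R^2)}^2=\frac12\int_0^{2\pi}|e^{2u}-e^{2v}|\,d\vartheta\le C(M)\|u-v\|_\infty.$$
So Condition 1 holds with $\zeta=1/2$, where $\mathcal X$ is the disjoint union of $m$ circles. The product prior is Gaussian with reproducing kernel Hilbert space $\mathcal H^m$ before rescaling. Section 3 uses $\mathcal X$ only through the wavelet facts of Appendix A. These hold here with $d'=1$, by listing the coefficients of all $m$ components. Corollary 1 now applies. ∎

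## 5. Conclusions

The general contraction theorem of [2] follows from an exponential moment of a Hilbert norm, a count of integer sequences and inequality (2). The argument covers every $\delta>\beta>d'/2$, loses no logarithmic factor, and does not require the wavelet coefficients of the prior to be independent. It also gives the bound (3), which is uniform over balls of $\mathcal H$. The separate level set result [2, Theorem 4.6] concerns a parametrization that changes with $n$, and is not treated here.

## Appendix A. Standard facts

**Wavelets.** There are linear functionals $u\mapsto u_{jk}$ on $H^\beta(\mathcal X)$, indexed by $j\ge0$ and by at most $C2^{jd'}$ values of $k$ for each $j$, such that
$$\|u\|_{H^s}^2\le\sum_{j,k}2^{2js}u_{jk}^2\le C\|u\|_{H^s}^2\qquad(u\in H^s(\mathcal X),\ s\in\{\beta,\delta\}), \tag{A.1}$$
$$\|u\|_\infty\le C\sum_j2^{jd'/2}\max_k|u_{jk}|\qquad(u\in H^\beta(\mathcal X)). \tag{A.2}$$

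On the torus, take the coefficients in a periodized Daubechies basis $(\psi_{jk})$ of regularity greater than $\delta$, counting the scaling functions in level $0$. Then (A.1) is the usual norm equivalence, and (A.2) follows from $\sum_k|\psi_{jk}|\le C2^{jd'/2}$; see [21] or [22, Section 4.3].

On a Lipschitz domain, first extend $u$ to $\mathbb R^{d'}$ by a linear operator that is bounded on both $H^\beta$ and $H^\delta$ [23]. Multiply by a fixed compactly supported smooth function equal to one on $\mathcal X$, and take the Daubechies coefficients of the product. Only $O(2^{jd'})$ wavelets of level $j$ meet the support of the cut-off.

In both cases, multiplying all coefficients by a fixed number makes the lower constant in (A.1) equal to one.

**Gaussian measures.** Let $X$ be a centred Gaussian element of a separable Hilbert space, with reproducing kernel Hilbert space $\mathcal H$. We use the following facts; see [22, Section 2.6] and [24, Chapter 2].

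- **(G1)** The covariance of $X$ has summable eigenvalues $\lambda_i\ge0$. The squared norm of $X$ has the law of $\sum_i\lambda_i\xi_i^2$, with independent standard normal $\xi_i$.
- **(G2)** For each continuous linear functional $\ell$, we have $E\,\ell(X)^2=\sup\{\ell(h)^2:\|h\|_{\mathcal H}\le1\}$.
- **(G3)** If $h\in\mathcal H$ and $K=-K$ is a Borel set, then $\Pr(X\in h+K)\ge e^{-\|h\|_{\mathcal H}^2/2}\Pr(X\in K)$ [22, Corollary 2.6.18]. This follows by averaging the Cameron–Martin formulas for $h$ and $-h$ and using $\cosh\ge1$.
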